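# The Euclidean Depth of Riemannian Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Euclidean convex problems are needed to replace one geodesically convex lower-level problem. Each may use new variables and new losses, and may depend arbitrarily on earlier solutions. For affine-invariant barycenters of $n\times n$ positive definite matrices with Riemannian condition number $\kappa\le n$, the answer at polynomial size and precision is $\tilde\Theta(\kappa)$. A whole convex subproblem is therefore worth only polylogarithmically many Riemannian gradient steps. On hyperbolic space, one convex problem of polynomial size replaces any Lipschitz geodesically convex lower level. We also classify the symmetric spaces on which one such problem can preserve the lower-level value function, and we determine the exponential cost of doing so for positive definite matrices.

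## 1 Introduction

This paper concerns Riemannian bilevel problems whose upper-level variable is a vector of weights:

$$
\min_{x\in\Delta_N}F(x):=f(y^*(x))\quad\text{s.t.}\quad y^*(x)\in\operatorname*{argmin}_{y\in\Omega}\ g(x,y):=\sum_{i=1}^Nx_ig_i(y).\tag{P}
$$

Here $\Delta_N$ is the simplex, $\Omega$ is a compact convex subset of a Hadamard manifold $\mathcal N$, and the $g_i$ are geodesically convex. We write $g^*(x)=\min_yg(x,y)$.

The leading example is the *barycenter problem*, with $g_i=\operatorname{dist}^2(\cdot,a_i)$ and $f$ the squared distance to a target. Dutta, Cheng and Sra (2024) propose a sparse version of it on positive definite matrices as an application of Riemannian bilevel methods. For the Wasserstein distance, which they name, the lower level is already convex in the matrix entries (Bhatia et al., 2019). For the affine-invariant distance it is strongly geodesically convex, which is the kind of convexity their analysis uses.

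The motivation for such methods is that geometry makes new lower-level problems tractable. But a problem that is nonconvex in its given coordinates might become convex after a lift, after a change of loss, or after being split into a few convex stages. We study when this happens. By the *Euclidean depth* of a lower level we mean the number of convex stages it needs.

### 1.1 Related Work

#### Riemannian optimization

Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) showed that negative curvature can force $\tilde\Omega(\kappa)$ gradient queries. Criscitiello et al. (2026) gave an obstruction for interior-point barriers. These obstructions already occur in the hyperbolic plane, where we show that one convex stage suffices.

Weber and Sra (2023) solve geodesically convex problems through sequences of Euclidean convex subproblems. Boumal et al. (2026) study when a single function is convex for a suitable metric.

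#### Bilevel optimization

Kwon et al. (2023) introduced the fully first-order method, built on $g^*$, that Dutta et al. (2024) adapt to manifolds. Li and Ma (2024) and Han et al. (2024) use Riemannian hypergradients. Recent lower bounds (Chen et al., 2025; Pan and Yang, 2026) count derivative queries to a given Euclidean formulation. We allow the formulation to change.

#### Limits of convex reformulation

The closest model is that of Feldman, Guzmán and Vempala (2015). They rule out convex relaxations by simulating them with statistical queries. That route gives no superpolynomial bound here, because Riemannian gradient descent is itself an efficient statistical query algorithm. Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of a single consistent convex surrogate.

We borrow several ideas. Lemma 2 is a quantitative velocity averaging lemma (Golse et al., 1988). Averaging over incident points and lines is how Lafforgue (2008) and Lafforgue and de la Salle (2011) obtain rigidity in higher rank. Our factorizations are related to those of Ozawa (2008) and to the determinant kernel of Sra (2016).

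### 1.2 Main Contributions

A *Euclidean level* is a convex problem $\min_z\sum_ix_iG_i(z)$. Its size can be measured by its dimension, its condition number or its Lipschitz constant. The lower bounds hold for each measure separately.

**Theorem 1 (Informal).**

1. *Barycenters of $n\times n$ matrices with eigenvalues in $[e^{-t},e^t]$ have Riemannian condition number at most $\kappa=1+2t$. If $n\ge\kappa$, approximating $F$, $g^*$ or $y^*$ takes $\tilde\Theta(\kappa)$ successive Euclidean levels of polynomial size and precision.*
2. *On hyperbolic space, one such level solves any Lipschitz geodesically convex lower-level problem, and it also preserves $g^*$.*
3. *On a fixed symmetric Hadamard manifold, levels of polynomial size can preserve $g^*$ exactly when no irreducible factor has rank at least two. For the matrices in part 1, the least size is $\exp(\Theta(nt))$.*

The formal statements are Theorems 2–4. Three aspects deserve mention.

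- **A Lower Bound Against Sequences of Convex Programs:** Part 1 allows randomization, many subproblems in parallel, and unlimited computation between stages. A gradient method matches it up to logarithmic factors.
- **Curvature Bounds Do Not Determine the Depth:** Hyperbolic space and the positive definite matrices both have sectional curvature in $[-1,0]$. Their depths are $1$ and $\tilde\Theta(\kappa)$.
- **A Halving Principle:** We construct one random refinement of Gaussian weights that, in expectation, halves the Jensen gap of every convex level up to a small error.

## 2 Mathematical Background

### 2.1 Some Facts from Riemannian Geometry

A finitely supported probability measure $\nu$ on $\Omega$ has a barycenter $\operatorname{bar}\nu\in\Omega$, which minimizes $V_\nu(y)=\int\operatorname{dist}^2(y,\cdot)\,d\nu$. For every $y$ and every continuous convex $\varphi$ on $\Omega$ (Sturm, 2003),

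$$
\operatorname{dist}^2(y,\operatorname{bar}\nu)\le V_\nu(y)-\min V_\nu,\qquad \varphi(\operatorname{bar}\nu)\le\int\varphi\,d\nu.\tag{2.1}
$$

On positive definite matrices we use $\operatorname{dist}(Y,Y')=|\log(Y^{-1/2}Y'Y^{-1/2})|$, with the Frobenius norm. The set

$$
\Omega_{n,t}=\{Y:e^{-t}I\preceq Y\preceq e^tI\},\qquad n\ge2,\ t\ge1,
$$

is geodesically convex and has diameter $2t\sqrt n$. The Hessian of $\operatorname{dist}^2(\cdot,a)$ at $Y$ has eigenvalues $u\coth(u/2)$, where $u$ runs over differences of log-eigenvalues of $Y^{-1}a$. On $\Omega_{n,t}$ they lie in $[2,2\kappa]$, where $\kappa:=1+2t$.

### 2.2 Main Definitions and Assumptions

**Definition 1 (Euclidean level).** A *level* is a convex subset $Z$ of a real Hilbert space together with convex functions $G_1,\dots,G_N:Z\to\mathbb R$. Put $G(x,z)=\sum_ix_iG_i(z)$ and $G^*(x)=\inf_zG(x,z)$. The level has *size at most* $s\ge1$ if at least one of the following holds:

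1. $\dim Z\le s$;
2. $Z$ is the whole space, and the $G_i$ are $\mu$-strongly convex and $L$-smooth with $L/\mu\le s$;
3. $Z$ has diameter at most $1$, and the $G_i$ are $s$-Lipschitz.

It is *normalized* if each $G(x,\cdot)$ has a minimizer $z^*(x)$ with $G_i(z^*(x))\le\inf G_i+1$ for all $i$. It is *$\delta$-faithful* if $|G^*-g^*|\le\delta$ on $\Delta_N$.

Normalization fixes the unit of precision. Continuous losses with values in $[0,1]$ on a compact set are normalized.

**Definition 2 ($K$-level procedure).** Let $K\ge1$ and $\epsilon\in(0,1]$. A *$(K,s,\epsilon)$-procedure* knows the $g_i$ but not $x$. In each of $K$ rounds it chooses a normalized level of size at most $s$. A solver returns some $z$ with $G(x,z)\le G^*(x)+\epsilon$. The choices and the final output are arbitrary measurable functions of earlier answers and private randomness. The procedure *computes* a quantity to a given tolerance if it does so with probability at least $2/3$, for every $x$ and every valid solver.

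As in (P), the weights enter only through lower-level objectives. The $G_i$ need not resemble the $g_i$. Quadratic levels estimate any bounded weighted average, including values, gradients and Hessians of $g$. By taking a product, $q$ levels of dimension $s$ can be solved in one round with parameters $qs$ and $\epsilon/q$.

**Assumption 1 (Dense dictionary).** In the barycenter problem, $a_1,\dots,a_N\in\Omega$, and every point of $\Omega$ is within distance $1$ of some $a_i$.

Any method intended for arbitrary data in $\Omega$ must handle such a dictionary.

**Notation:** $D$ is the diameter of $\Omega$. The positive constants $c,C$ may change between lines. They are absolute, except that they may depend on $\mathcal N$ when $\mathcal N$ is fixed.

## 3 Algorithm Design and Hard Instances

### 3.1 Algorithm

The upper bound uses the Richardson iteration of Bini and Iannazzo (2013), with each gradient supplied by a level.

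> **Algorithm 1.** Set $Y_0=I$. For $k=0,\dots,K-1$:
>
> 1. Put $v_i=\log(Y_k^{-1/2}a_iY_k^{-1/2})$.
> 2. Submit $Z=\operatorname{conv}\{v_i\}$ and $G_i(z)=|z-v_i|^2/D^2$, and receive $z$.
> 3. Put $Y_{k+1}=Y_k^{1/2}\big(I+\tfrac{z}{4\kappa}\big)Y_k^{1/2}$.

### 3.2 Design of the Hard Weights

Let $p=\lfloor n/2\rfloor$ and $T=2\sinh(t/2)$. For $X\in\mathbb R^{p\times p}$ put

$$
a(X)=R_XR_X^\top,\qquad R_X=\begin{pmatrix}I&TX\\0&I\end{pmatrix},
$$

with an extra diagonal entry $1$ if $n$ is odd. We have $R_XR_{X'}=R_{X+X'}$, and congruences are isometries. The singular value decomposition therefore reduces distances to $2\times2$ blocks:

$$
\operatorname{dist}^2(a(X),a(X'))=8\sum_{j=1}^p\operatorname{arcsinh}^2\!\big(\tfrac T2\,\mathrm{sv}_j(X-X')\big).\tag{3.1}
$$

The same computation shows that $a(X)\in\Omega_{n,t}$ if $|X|\le1$. A difference of rank $m$ and norm at most $1$ gives squared distance at most $2mt^2$.

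For $|X|\le1$, let $i(X)$ be the first index with $\operatorname{dist}(a_i,a(X))\le1$. Otherwise put $i(X)=1$. Let $\mathrm{Gauss}(B,\Sigma)$ be the law of $B+W\Sigma^{1/2}$, where $W\in\mathbb R^{p\times p}$ has independent standard normal entries. Let $x(B,\Sigma)\in\Delta_N$ be the law of $i(X)$ for $X\sim\mathrm{Gauss}(B,\Sigma)$.

A *state* is a tuple $\mathsf S=(B,\Sigma,P,\sigma)$, where $\sigma>0$, $\Sigma\succeq0$, and $P$ is an orthogonal projection with $\Sigma P=0$. Its weights $x(B,\Sigma+\sigma^2P)$ are the average of the weights $x(B+\sigma u,\Sigma)$ over $u\sim\mathrm{Gauss}(0,P)$. Since $G^*$ is concave, a normalized level has a *Jensen gap*

$$
J(\mathsf S)=G^*\big(x(B,\Sigma+\sigma^2P)\big)-\mathbb E_u\,G^*\big(x(B+\sigma u,\Sigma)\big)\in[0,1].
$$

If $J$ is small, the minimizer for the average is nearly optimal for most $u$. The solver can then answer without revealing $u$.

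Fix $h\in(0,\frac12]$. One *step* consists of two moves.

- **Zoom.** With probability $\frac12$, draw $u\sim\mathrm{Gauss}(0,P)$ and replace $(B,\sigma)$ by $(B+\sigma\sqrt{1-h^2}\,u,\ h\sigma)$.
- **Absorb.** Draw a uniform unit vector $e\in\operatorname{range}P$ and replace $(\Sigma,P)$ by $(\Sigma+\sigma^2ee^\top,\ P-ee^\top)$.

**Lemma 1 (Halving).** *Let $\theta\in(0,1]$, $h\le(c\theta^2/(sp))^4$ and $\operatorname{rank}P\ge2$. For every normalized level of size at most $s$, one step $\mathsf S\to\mathsf S'$ satisfies*

$$
\mathbb E\,J(\mathsf S')\le\tfrac12J(\mathsf S)+3\theta .
$$

The proof averages minimizers over the random direction $e$. Convexity says that the average is no worse, and the next lemma says that it varies slowly.

Call a random linear subspace $U\subseteq\mathbb R^d$ *$(A,\beta)$-spread*, with $A\ge1$, if its orthogonal projection satisfies $\Pr[|P_U\xi|\le\tau]\le(A\tau)^\beta$ for all unit vectors $\xi$ and all $\tau>0$.

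**Lemma 2 (Averaging).** *Let $U$ be $(A,\beta)$-spread, and let $Z_0$ be a Euclidean polytope of diameter at most $1$. Let $\phi(U,u)\in Z_0$ be measurable and depend on $u\in\mathbb R^d$ only through $u+U$. Put $\Phi(u)=\mathbb E_U\phi(U,u)$.*

*(a) There is a random vector $\zeta$, whose law depends only on $d$, such that $\mathbb E|\zeta|^2\le1/16$ and the following holds. For all $w\in\mathbb R^d$ and $\theta\in(0,1]$ there is a function $E_w$ with*

$$
\Phi(u+w)-\Phi(u)\in\theta(Z_0-Z_0)+E_w(u),\qquad \mathbb E|E_w(\zeta)|^2\le C\,(CAd|w|/\theta)^\beta .
$$

*(b) If $\beta=1$ and $u$ is Gaussian with covariance $\tau^2I$, $\tau\ge\frac12$, then $\mathbb E|\Phi(u+w)-\Phi(u)|\le C(Ad|w|)^{1/4}$.*

### 3.3 Design of a Single Level

For a kernel $k$ on $\Omega\times\Omega$, let $\gamma_2(k)$ be the infimum of $\sup|\phi|\cdot\sup|\psi|$ over Hilbert space factorizations $k(y,y')=\langle\phi(y),\psi(y')\rangle$. Direct sums and tensor products show that $\gamma_2$ is subadditive and submultiplicative. Put

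$$
\Gamma(\eta)=1+\inf\{\gamma_2(k):\ \sup|k-\operatorname{dist}^2|\le\eta\}.
$$

Factoring this one kernel flattens all convex losses at once.

**Lemma 3.** *Let $\delta\le1\le\Lambda$, $\eta=\delta^2/(8\Lambda^2)$ and $\Gamma=\Gamma(\eta/3)$. Suppose $\Omega$ has an $\eta/(12D)$-net of $N_0$ points. There are maps $\psi:\Omega\to\mathbb R^q$ and $\pi:\mathbb R^q\to\Omega$, with $q\le C(\Gamma/\eta)^2\log(2N_0)$, that have the following property. Every family of convex $\Lambda$-Lipschitz losses $g_i$ has a level on $\mathbb R^q$ of condition number at most $C(\Gamma/\eta)^2$ with*

$$
G_i\circ\psi\le g_i+\delta,\qquad g_i\circ\pi\le G_i+\delta.\tag{3.2}
$$

*Dividing the level by a polynomial in $\Gamma,\Lambda,D,1/\delta$ normalizes it.*

**Lemma 4.** *Let $\eta\le1$ and $r\ge2$.*

- *(a) On a ball of radius $r$ in the hyperbolic space $\mathbb H^n$, $\Gamma(\eta)\le1+16r^2$.*
- *(b) On a ball of radius $r$ in a fixed Hadamard manifold with curvature between two negative constants, $\Gamma(\eta)\le(r/\eta)^C$.*
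- *(c) On $\Omega_{n,t}$, $\Gamma(\eta)\le\exp\big(Cn(t+\log(n/\eta))\big)$.*

Lemmas 1–4 are proved in Appendix A.

## 4 Non-Asymptotic Complexity Analysis

The main result bounds the depth of the barycenter problem.

**Theorem 2 (Depth).** *Consider the barycenter problem on $\Omega_{n,t}$ under Assumption 1, with $f=\operatorname{dist}^2(\cdot,I)$. Suppose a $(K,s,\epsilon)$-procedure computes any one of the following:*

- *$F(x)$ within $nt^2/20$;*
- *$g^*(x)$ within $nt^2/20$;*
- *$y^*(x)$ within distance $t\sqrt n/20$.*

*Then*

$$
K\ \ge\ c\,\min\Big\{\frac n\ell,\ \frac{\kappa}{\ell^2}\Big\},\qquad \ell=\log\frac{2sn}{\epsilon}.
$$

*Conversely, all three can be computed with $K=\lceil160\kappa\rceil+1$, $s=n^2$ and $\epsilon=10^{-6}$.*

Both $F$ and $g^*$ take values in $[0,nt^2]$, so the lower bound holds at constant relative accuracy.

**Corollary 5.** *Let $n=\lceil\kappa\rceil$.*

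- *(a) With polynomial size and inverse-polynomial precision, $\Omega(\kappa/\log^2\kappa)$ levels are necessary and $O(\kappa)$ suffice.*
- *(b) For fixed $a\in(0,1]$, using at most $\kappa^{1-a}$ levels requires $s/\epsilon\ge\exp(\Omega(\kappa^{a/2}))$.*

In pinched negative curvature, one level suffices.

**Theorem 3 (One level).** *Let $\mathcal N$ be a fixed finite product of real lines and Hadamard manifolds with curvature between negative constants. Let $\Omega$ be a ball of radius $r\ge2$, let $\delta\le1\le\Lambda$, and put $s=(r\Lambda/\delta)^C$.*

*Every family of convex $\Lambda$-Lipschitz losses has a $\delta$-faithful level whose dimension and condition number are both at most $s$. A $(1,s,\delta/s)$-procedure finds $y$ with $g(x,y)\le g^*(x)+3\delta$. For $\mathbb H^n$ one may take $s=(nr\Lambda/\delta)^C$ with an absolute constant $C$.*

Theorem 3 covers every symmetric Hadamard manifold whose nonflat irreducible factors have rank one. On all the others, small faithful levels do not exist.

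**Theorem 4 (Preserving the value function).** *Consider the barycenter problem under Assumption 1.*

- *(a) Let $\mathcal N$ be a fixed symmetric Hadamard manifold with an irreducible factor of rank at least two. On a ball of radius $r\ge C$, every $cr^2$-faithful level has size at least $e^{cr}$.*
- *(b) Let $n\ge3$, $t\ge C\log n$ and $e^{-t}\le\delta\le cnt^2$. On $\Omega_{n,t}$, the least size of a $\delta$-faithful level lies between $e^{cnt}$ and $e^{Cnt}$.*

The proofs are in Appendix B.

## 5 Limitations and Future Work

Theorem 2 concerns weights that are accessed through weighted convex objectives solved to finite precision. It does not restrict methods that inspect individual samples or solve subproblems exactly, and it makes no claim of computational hardness. Its hard weights have large support. Theorem 3 bounds the size of a level, but not the cost of evaluating its losses.

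Two quantitative questions remain. One is the factor $\ell^2$ between the bounds of Theorem 2. The other is the depth for fixed $n\ge3$ and growing $\kappa$, where Theorem 4 excludes only a single faithful level. It would also be useful to know whether convex–concave levels are more powerful than convex ones.

## 6 Conclusion

On hyperbolic space, a geodesically convex lower level is one Euclidean convex problem up to polynomial factors. On positive definite matrices, the barycenter can require about as many Euclidean convex problems as gradient steps. In this model, Riemannian bilevel optimization does not reduce at polynomial cost to Euclidean optimization with any fixed number of convex levels.

# Appendix

| Symbol | Meaning |
|---|---|
| $K,\ s,\ \epsilon$ | Number, size and precision of the levels |
| $t,\ \kappa$ | Bound on log-eigenvalues, and $1+2t$ |
| $D$ | Diameter of $\Omega$ |
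| $x(B,\Sigma)$ | Weights induced by a matrix Gaussian |
| $J(\mathsf S)$ | Jensen gap of a level at a state |
| $\Gamma(\eta)$ | Cost of factoring $\operatorname{dist}^2$ within $\eta$ |

## A Detailed Proofs of Lemmas 1–4

### A.1 Two Auxiliary Lemmas

The first lemma is the only place where the lower bounds use the size of a level.

**Lemma A.1.** *Consider a level of size at most $s$ with all $G_i\ge0$. Let $Z_0\subseteq Z$ be a polytope on which all $G_i\le M$, where $M\ge1$. There is a Euclidean norm with $\operatorname{diam}Z_0\le1$ and, for each $\theta\in(0,1]$, an affine map $S:Z_0\to Z_0$, such that*

$$
G_i(Sz')\le G_i(z)+\theta M\qquad\text{for all }z,z'\in Z_0\text{ with }|z-z'|\le\theta/(4s).
$$

*Proof.* In case 3 of Definition 1, take the given norm and $S=\mathrm{id}$.

In case 2, strong convexity gives $\operatorname{diam}Z_0\le2\sqrt{2M/\mu}$, and smoothness gives $|\nabla G_i|\le\sqrt{2LM}$ on $Z_0$. Divide the norm by $2\sqrt{2M/\mu}$. The $G_i$ become $4M\sqrt s$-Lipschitz on $Z_0$, so $S=\mathrm{id}$ works.

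In case 1, John's theorem gives a point $z_c$ and a centered ellipsoid $\mathcal E$ with $z_c+\mathcal E\subseteq Z_0\subseteq z_c+s\mathcal E$. Take $2s\mathcal E$ as unit ball, and put $Sz'=(1-\theta)z'+\theta z_c$. Then

$$
Sz'=(1-\theta)z+\theta\Big(z_c+\frac{1-\theta}\theta(z'-z)\Big).
$$

The point in parentheses lies in $Z_0$, so convexity gives the claim. ∎

**Lemma A.2.** *Let $k<q\le p$, and let $H$ be a uniformly random $k$-dimensional subspace of $\mathbb R^q$. Then $U=\{X\in\mathbb R^{p\times q}:X=XP_H\}$ is $(2p,k)$-spread.*

*Proof.* For a unit vector $v$ and $0<b<1$, Dasgupta and Gupta (2003, Lemma 2.2) give

$$
\Pr[|P_Hv|^2\le bk/q]\le\exp\big(\tfrac k2(1-b+\log b)\big).
$$

Hence $\Pr[|P_Hv|\le\tau]\le(2\sqrt q\,\tau)^k$ for all $\tau>0$. If $|\xi|=1$ and $v$ is its top right singular vector, then $|P_U\xi|=|\xi P_H|\ge|P_Hv|/\sqrt p$. ∎

### A.2 Proof of Lemma 2

**(a)** We split the difference into low and high frequencies. Assume $w\ne0$. Fix a real Schwartz function $\chi$ on $\mathbb R$ with $\hat\chi=1$ on $[-2,2]$. Put $b=\theta/\|\chi'\|_1$, $\Xi=b/|w|$, and

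$$
\mathcal Lf(u)=\int f(u-\tau w)\,b\chi(b\tau)\,d\tau,\qquad f_U(u)=\phi(U,u+w)-\phi(U,u).
$$

The multiplier of $\mathcal L$ is $\hat\chi(\langle\xi,w\rangle/b)$, which equals $1$ for $|\xi|\le2\Xi$. We have

$$
\mathbb E_U\mathcal Lf_U(u)=\int\Phi(u-\tau w)\,b\,[\chi(b\tau+b)-\chi(b\tau)]\,d\tau .
$$

The weight has integral zero and $L^1$ norm at most $\theta$. This vector therefore lies in $\theta(Z_0-Z_0)$. Define $E_w=\mathbb E_U(1-\mathcal L)f_U$. Each $(1-\mathcal L)f_U$ is bounded by $C$, and its distributional Fourier transform is supported in $U^\perp\cap\{|\xi|\ge2\Xi\}$.

Fix a real Schwartz function $\omega_1$ with $\|\omega_1\|_2=1$ and spectrum in $[-1,1]$. Put $\omega(u)=\prod_j\sqrt M\,\omega_1(Mu_j)$ with $M=C\sqrt d$, and let $\zeta$ have density $\omega^2$. For large $C$ we have $\mathbb E|\zeta|^2\le1/16$. The spectrum of $\omega$ lies in the ball of radius $R=Cd$.

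If $\Xi<R$, the claimed bound follows from $|E_w|\le C$. Otherwise $k_U=\omega\,(1-\mathcal L)f_U$ has $L^2$ norm at most $C$ and spectrum in

$$
\{\xi:\ |P_U\xi|\le R,\ |\xi|\ge\Xi\}.
$$

A fixed $\xi$ lies in this set with probability at most $(AR/\Xi)^\beta$. By Cauchy–Schwarz,

$$
|\mathbb E_U\hat k_U(\xi)|^2\le(AR/\Xi)^\beta\,\mathbb E_U|\hat k_U(\xi)|^2 .
$$

Integrating and applying Plancherel's theorem gives $\mathbb E|E_w(\zeta)|^2=\|\omega E_w\|_2^2\le C(AR/\Xi)^\beta$.

**(b)** Put $\lambda=(Ad|w|)^{1/4}$. We may assume $\lambda\le1$. The laws of $u$ and $u+\lambda\zeta$ are within total variation distance $\lambda$. For fixed $u$, apply (a) to $\phi(U,u+\lambda\,\cdot)$, with offset $w/\lambda$ and $\theta=\lambda$. This gives

$$
\mathbb E|\Phi(u+w)-\Phi(u)|\le\lambda+\lambda+C(Ad|w|/\lambda^2)^{1/2}\le C\lambda .\qquad∎
$$

### A.3 Proof of Lemma 1

Subtract constants so that $\inf G_i=0$. This does not change $J$.

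Fix a finite $\theta/2$-net of $\Delta_N$ in the $\ell_1$ norm. Put $\hat z(x)=z^*(x')$, where $x'$ is a nearest net point. Normalization gives

$$
G(x,\hat z(x))\le G(x',z^*(x'))+\tfrac\theta2\le G(x',z^*(x))+\tfrac\theta2\le G^*(x)+\theta .
$$

Let $Z_0$ be the convex hull of the range of $\hat z$. Take the norm and the map $S$ from Lemma A.1, with $M=1$.

Let $u\sim\mathrm{Gauss}(0,P)$. For $0\le\tau\le\sigma$ define

$$
v(\tau)=\mathbb E\,G^*\big(x(B+\sqrt{\sigma^2-\tau^2}\,u,\ \Sigma+\tau^2P)\big).
$$

Then $J(\mathsf S)=v(\sigma)-v(0)$, and $v(\tau)\ge v(0)$ by concavity. For a uniform unit vector $e\in\operatorname{range}P$, put

$$
x_{e,u}=x\big(B+\sigma u(P-ee^\top),\ \Sigma+\sigma^2ee^\top\big).
$$

We claim that

$$
v(h\sigma)\le\mathbb E_{e,u}\,G^*(x_{e,u})+3\theta.\tag{A.1}
$$

Put $H_u(z)=G(x(B+\sigma u,\Sigma),z)$, $\phi(e,u)=\hat z(x_{e,u})$ and $\Phi(u)=\mathbb E_e\phi(e,u)$. For fixed $e$, the point $\phi(e,u)$ does not depend on the component $uee^\top$. Averaging $H_u$ over that component gives $G(x_{e,u},\cdot)$. By convexity of $H_u$,

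$$
\mathbb E\,H_u(\Phi(u))\le\mathbb E\,H_u(\phi(e,u))\le\mathbb E\,G^*(x_{e,u})+\theta.\tag{A.2}
$$

Write $u=u'+hu''$ with independent $u'\sim\mathrm{Gauss}(0,(1-h^2)P)$ and $u''\sim\mathrm{Gauss}(0,P)$. The space $\{u:u=uP\}$ has dimension at most $p^2$. In it, $U=\{we^\top:w\in\mathbb R^p\}$ is $(2p,1)$-spread by Lemma A.2. Since $\mathbb E|u''|\le p$, Lemma 2(b) gives

$$
\mathbb E|\Phi(u)-\Phi(u')|\le Cp\,h^{1/4}\le\theta^2/(4s).
$$

By Markov's inequality, this distance exceeds $\theta/(4s)$ with probability at most $\theta$. Lemma A.1 and the bound $0\le H_u\le1$ on $Z_0$ yield

$$
\mathbb E\,H_u(S\Phi(u'))\le\mathbb E\,H_u(\Phi(u))+2\theta.\tag{A.3}
$$

Given $u'$, the point $S\Phi(u')$ is fixed, and $H_u$ averages to $G(x(B+\sigma u',\Sigma+h^2\sigma^2P),\cdot)$. The left side of (A.3) is therefore at least $v(h\sigma)$. With (A.2), this proves (A.1).

An absorb move leaves $\Sigma+\sigma^2P$ unchanged. So if there is no zoom, (A.1) bounds the expected new gap by $v(\sigma)-v(h\sigma)+3\theta$. If there is a zoom, apply this bound to the zoomed state and average over its center. The result is $v(h\sigma)-v(h^2\sigma)+3\theta$. Hence

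$$
\mathbb E\,J(\mathsf S')\le\tfrac12\big(v(\sigma)-v(h^2\sigma)\big)+3\theta\le\tfrac12J(\mathsf S)+3\theta.\qquad∎
$$

### A.4 Proof of Lemma 3

Take a factorization of norm at most $\Gamma$ and error at most $\eta/3$. Rounding both arguments to the net adds error at most $\eta/3$. The Johnson–Lindenstrauss lemma maps the resulting $2N_0$ vectors to $\mathbb R^q$, adding error at most $\eta/3$ and at most doubling norms. After rescaling, we have maps with finite ranges such that

$$
|\operatorname{dist}^2(y,y')-\langle\phi(y),\psi(y')\rangle|\le\eta,\qquad|\psi|\le1,\qquad|\phi|\le\Gamma':=4\Gamma .
$$

For a finitely supported probability measure $\nu$ on $\Omega$, write $\psi(\nu)=\int\psi\,d\nu$. Adding the first inequality of (2.1) for $\nu$ and for $\nu'$ gives

$$
\operatorname{dist}^2(\operatorname{bar}\nu,\operatorname{bar}\nu')\le\sup_\Omega|V_\nu-V_{\nu'}|\le2\eta+\Gamma'|\psi(\nu)-\psi(\nu')|.\tag{A.4}
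$$

Put $L=\delta(\Gamma'/\eta)^2$ and

$$
G_i(z)=\inf_\nu\Big\{\int g_i\,d\nu+\frac L2|z-\psi(\nu)|^2\Big\}+\frac\delta2|z|^2 .
$$

The infimum is the Moreau envelope of a convex function, so it is convex and $L$-smooth. The condition number is at most $1+L/\delta$. Taking $\nu$ to be a point mass gives the first inequality in (3.2).

Choose $\nu_z$ so that $\psi(\nu_z)$ is the projection of $z$ onto $\operatorname{conv}\psi(\Omega)$, and put $\pi(z)=\operatorname{bar}\nu_z$. For any $\nu$, let $\tau=|z-\psi(\nu)|$. Then $|\psi(\nu_z)-\psi(\nu)|\le\tau$. By (2.1) and (A.4),

$$
\int g_i\,d\nu\ge g_i(\pi(z))-\Lambda\sqrt{2\eta+\Gamma'\tau}\ge g_i(\pi(z))-\frac\delta2-\frac{\delta\Gamma'\tau}{8\eta}.
$$

Since $\delta\Gamma'\tau/(8\eta)\le L\tau^2/2+\delta/128$, the second inequality follows.

Finally, shift the losses so that $0\le g_i\le\Lambda D$. Every minimizer satisfies $|z^*(x)|^2\le1+2\Lambda D/\delta$, and

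$$
0\le G_i(z)\le\Lambda D+\tfrac L2(|z|+1)^2+\tfrac\delta2|z|^2 .
$$

This proves the claim on normalization. ∎

### A.5 Proof of Lemma 4

In (a) and (b), let $o$ be the center of the ball and write $|y|=\operatorname{dist}(o,y)$.

**(a)** Faraut and Harzallah (1974) give a Hilbert-valued map $\varphi$ with $\operatorname{dist}(y,y')=|\varphi(y)-\varphi(y')|^2$. Taking $\varphi(o)=0$ gives $\gamma_2(\operatorname{dist})\le4r$, and hence $\gamma_2(\operatorname{dist}^2)\le16r^2$.

**(b)** We write the distance as a short sum of nearly sparse kernels. Rescale so that the curvature is at most $-1$. Let $\Pi_\tau$ be the projection onto the ball of radius $\tau$ about $o$, which is $1$-Lipschitz. Put $k(y,y')=|y|+|y'|-\operatorname{dist}(y,y')$.

As $\tau$ grows, each of $\Pi_\tau y$ and $\Pi_\tau y'$ either rests or moves outward at unit speed. Let $\rho$ be their distance. If $\rho>0$, a moving point contributes $1-\cos\varphi$ to $\partial_\tau k(\Pi_\tau y,\Pi_\tau y')$, where $\varphi$ is the angle at that point between $o$ and the other point. The other point has norm $\tau'\le\tau$. Comparison with $\mathbb H^2$ gives

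$$
\cos\varphi\ge\frac{\cosh\tau\cosh\rho-\cosh\tau'}{\sinh\tau\sinh\rho}\ge\tanh\frac\rho2\ge1-2e^{-\rho}.
$$

So the derivative lies in $[0,4e^{-\rho}]$ almost everywhere. For $\rho=0$ this bound is trivial.

On the ball of radius $j$, put $k_j(y,y')=k(y,y')-k(\Pi_{j-1}y,\Pi_{j-1}y')$. This kernel is $4$-Lipschitz in each argument, and

$$
0\le k_j\le4\min\{1,e^{2-\operatorname{dist}}\},\qquad k(y,y')=\sum_{j=1}^{\lceil r\rceil}k_j(\Pi_jy,\Pi_jy').
$$

Fix $\eta'\le1$. Round the arguments of $k_j$ to a maximal $\eta'$-separated subset of its ball, and delete the entries at distance above $2+\log(1/\eta')$. The error is at most $12\eta'$. By volume comparison, each row has at most $Q=(2/\eta')^C$ nonzero entries. Pairing rows with coordinate vectors shows $\gamma_2\le4\sqrt Q$.

Thus $\operatorname{dist}$ is within $12\eta'\lceil r\rceil$ of a kernel of norm at most $2r+4\lceil r\rceil\sqrt Q$. Square this kernel and take $\eta'=c\eta/r^2$.

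**(c)** Let $\varsigma(\tau)=e^\tau/(1+e^\tau)$. Differentiation in $l$ shows that $\int_{\mathbb R}\tau[\varsigma(\tau)-\varsigma(\tau-l)]\,d\tau=l^2/2$. Summing over the log-eigenvalues of $Y^{-1}Y'$ gives

$$
\operatorname{dist}^2(Y,Y')=2\int_{\mathbb R}\tau\Big(n\varsigma(\tau)-\operatorname{tr}\big[e^\tau Y(e^\tau Y+Y')^{-1}\big]\Big)d\tau .
$$

The expression in parentheses is at most $ne^{2t-|\tau|}$ in absolute value. So truncation at $|\tau|\le\tau_0=C(t+\log(n/\eta))$ costs at most $\eta$. In this range, $Q=e^\tau Y$ and $Y'$ have spectra in $[1/M,M]$, where $M=e^{t+\tau_0}$.

Each entry of $Q+Y'$ has $\gamma_2\le2M$. Each entry of its adjugate therefore has $\gamma_2\le(n-1)!\,(2M)^{n-1}$. The identity

$$
\det(Q+Y')^{-1/2}=\pi^{-n/2}\int_{\mathbb R^n}e^{-v^\top Qv}\,e^{-v^\top Y'v}\,dv
$$

gives $\gamma_2(\det(Q+Y')^{-1})\le M^n$. By Cramer's rule, the trace has $\gamma_2\le(2nM)^{2n+2}$. Integrating over $\tau$ finishes the proof. ∎

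## B Proofs of Theorems 2–4

### B.1 Upper Bound in Theorem 2

Consider one iteration of Algorithm 1 from $Y\in\Omega_{n,t}$, and put $\lambda=1/(4\kappa)$. The logarithm map of a Hadamard manifold is $1$-Lipschitz. Hence $\operatorname{diam}Z\le D$, and the level is normalized.

Operator monotonicity of the logarithm gives $-tI-\log Y\preceq z\preceq tI-\log Y$. For $0\le u\le2t$ we have $1+\lambda u\le e^u$ and $1-\lambda u\ge e^{-u}$. So the next iterate $Y^+$ lies in $\Omega_{n,t}$.

Let $\bar v=\sum_ix_iv_i$ and $\xi=|z-\bar v|$, so that $\xi^2\le\epsilon D^2$. In the frame $v\mapsto Y^{1/2}vY^{1/2}$, the gradient of $g$ is $-2\bar v$ and the geodesic step is $w=\log(I+\lambda z)$. Since $\lambda\|z\|_{\rm op}\le\frac14$, we have $|w-\lambda z|\le\lambda|z|/4$. Smoothness gives

$$
\begin{aligned}
g(x,Y^+)-g(x,Y)&\le-2\langle\bar v,w\rangle+\kappa|w|^2\\
&\le-\lambda\big(|z|^2-\tfrac52\xi|z|\big)\le-\lambda\big(\tfrac14|\bar v|^2-4\xi^2\big).
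\end{aligned}
$$

Strong convexity gives $g(x,Y)-g^*(x)\le|\bar v|^2$. Therefore

$$
\operatorname{dist}^2(Y_K,y^*(x))\le g(x,Y_K)-g^*(x)\le\big(e^{-K/(16\kappa)}+16\epsilon\big)D^2 .
$$

For $K=\lceil160\kappa\rceil$ and $\epsilon=10^{-6}$, this is at most $nt^2/1600$. That gives $y^*$ and $F$ to the stated tolerances. One more scalar quadratic level estimates $g(x,Y_K)$ within $\sqrt\epsilon D^2$, which gives $g^*$. ∎

### B.2 Lower Bound in Theorem 2

Fix a small absolute constant $\alpha>0$. Suppose that $1\le K\le c\min\{n/\ell,\kappa/\ell^2\}$, with $c$ small in terms of $\alpha$. In particular, $n$ and $t$ are large. Put

$$
\theta=\frac\epsilon{70K},\qquad b=\lceil\log_2(1/\theta)\rceil,\qquad m=Kb,
$$

and take the largest $h$ allowed in Lemma 1. Run $m$ steps from $\mathsf S_0=(0,0,I,\alpha/p)$, obtaining states $\mathsf S_j=(B_j,\Sigma_j,P_j,\sigma_j)$.

Both $b$ and $\log(1/h)$ are $O(\ell)$, and $\sigma_m\ge h^m\alpha/p$. The bound on $K$ therefore gives

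$$
m\le\alpha p,\qquad \alpha\sigma_m/p^2\ge e^{-\alpha t}.\tag{B.1}
$$

Draw $u\sim\mathrm{Gauss}(0,P_m)$ and put $B^0=B_m+\sigma_mu$. By a fair coin, let $x$ be one of

$$
x^+=x(B_m,\ \Sigma_m+\sigma_m^2P_m),\qquad x^0=x(B^0,\ \Sigma_m).
$$

Write $(\bar B,\bar\Sigma)$ for the parameters of the chosen Gaussian.

**Step 1: the solver can hide the coin.** In an *ideal run*, the answer in round $k$ is

$$
z_k=z^*\big(x(B_j,\Sigma_j+\sigma_j^2P_j)\big),\qquad j=kb,
$$

computed for the level submitted in that round. That level depends only on the procedure's randomness and on the states up to time $(k-1)b$. Conditioning on these and applying Lemma 1 for $b$ steps, its gap satisfies

$$
\mathbb E\,J(\mathsf S_j)\le2^{-b}+6\theta\le7\theta .
$$

Consider the random measures $\mathrm{Gauss}(B_l,\Sigma_l+\sigma_l^2P_l-\Sigma_j)$ for $l=j,\dots,m$, followed by $\mathrm{Gauss}(\bar B,\bar\Sigma-\Sigma_j)$. They form a martingale: an absorb move leaves the measure unchanged, while a zoom and the final choice preserve its expectation.

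Draw $B'$ from the last measure. Given the history up to time $j$, its law is $\mathrm{Gauss}(B_j,\sigma_j^2P_j)$. Given $(\bar B,\bar\Sigma)$ as well, the average of $x(B',\Sigma_j)$ is $x$. The excess $G(\cdot,z_k)-G^*$ is convex and nonnegative, so

$$
\mathbb E\big[G(x,z_k)-G^*(x)\big]\le\mathbb E\big[G(x(B',\Sigma_j),z_k)-G^*(x(B',\Sigma_j))\big]=\mathbb E\,J(\mathsf S_j)\le7\theta .
$$

By Markov's inequality, all $K$ ideal answers are valid for $x$, except with probability $7K\theta/\epsilon=0.1$. Let the solver return the ideal answer when it is valid, and an exact minimizer otherwise. With probability at least $0.9$, the actual output equals the ideal output, which does not depend on the coin.

**Step 2: the two alternatives are far apart.** Put $V=2pt^2$, so that $D^2\le6V$.

For any fixed matrix $Q$, the matrix $Q+\sigma_mu$ has $p-m$ singular values at least $\alpha\sigma_m/p^2$, except with probability $\alpha$. To see this, restrict it to $\operatorname{range}P_m$ and keep $p-m$ rows. This gives a square matrix with independent Gaussian entries of variance $\sigma_m^2$. Each row is within $\alpha\sigma_m/p$ of the span of the others with probability at most $\alpha/p$. The least singular value is at least $p^{-1/2}$ times the least of these distances.

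By (3.1) and (B.1), for any fixed $Q,Q'$ we conclude that

$$
\Pr\big[\operatorname{dist}^2(a(Q+\sigma_mu),a(Q'))\ge(1-O(\alpha))V\big]\ge1-\alpha.\tag{B.2}
$$

The martingale with $j=0$ gives $\mathbb E|B_m|^2\le\mathbb E|B^0|^2\le\alpha^2$. So with probability $1-O(\alpha)$,

$$
|B_m|,\ |B^0|\le\tfrac12,\qquad\operatorname{dist}^2(a(B^0),I)\ge(1-O(\alpha))V .
$$

Assume that these bounds hold. Both final covariances are at most $(\alpha/p)^2I$. A sample from either Gaussian is thus within $\frac12$ of its mean, except with probability $4\alpha^2$.

For $x^+$, (3.1) gives $g(x^+,I)\le(1+O(\alpha))V$. For independent samples $X,X'$, the triangle inequality and (B.2) give

$$
g^*(x^+)\ge\tfrac14\,\mathbb E\operatorname{dist}^2(a_{i(X)},a_{i(X')})\ge\big(\tfrac14-O(\alpha)\big)V .
$$

By (2.1), $F(x^+)\le g(x^+,I)-g^*(x^+)\le(\frac34+O(\alpha))V$.

For $x^0$, every sample differs from $B^0$ by a matrix of rank at most $m\le\alpha p$. Hence $g(x^0,a(B^0))=O(\alpha)V$. By (2.1),

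$$
g^*(x^0)=O(\alpha)V,\qquad\operatorname{dist}^2(y^*(x^0),a(B^0))=O(\alpha)V,\qquad F(x^0)\ge(1-O(\sqrt\alpha))V .
$$

Take $\alpha$ small. Then with probability at least $0.95$, the two values of $F$ differ by more than $V/5$, and so do the two values of $g^*$. Comparing distances to $I$, the two barycenters are more than $\sqrt V/8$ apart. Since $V\ge0.99\,nt^2$, no output is within tolerance for both alternatives.

The ideal output is therefore correct with probability at most $0.525$. The actual output is correct with probability at most $0.625<2/3$. Some realization of $x$ and of the solver thus violates Definition 2. This proves Theorem 2, and Corollary 5 follows by substitution. ∎

### B.3 Proof of Theorem 3

Squared distances add over products, and $\gamma_2(\operatorname{dist}^2)\le4r^2$ on an interval of radius $r$. So Lemma 4 bounds $\Gamma$ polynomially. Volume comparison gives $\log N_0\le C\dim(\mathcal N)\,(r+\log(r/\eta))$.

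Apply Lemma 3. The inequalities (3.2) imply $|G^*-g^*|\le\delta$. A $\delta/s$-minimizer $z$ of the normalized level is a $\delta$-minimizer of $G(x,\cdot)$. Hence

$$
g(x,\pi(z))\le G(x,z)+\delta\le g^*(x)+3\delta.\qquad∎
$$

### B.4 An Obstruction to Faithful Levels

**Proposition 1.** *Let Assumption 1 hold, and let $U\subseteq\mathbb R^d$ be $(A,\beta)$-spread. Let $a$ be a continuous map from the unit ball of $\mathbb R^d$ to $\Omega$. Suppose that:*

1. *each affine subspace $u+U$ meeting the unit ball has a measurably chosen point $y(u+U)\in\Omega$, and $\operatorname{dist}(y(u+U),a(u))\le\rho_0$ whenever $|u|\le1$;*
2. *there are $q\le3$ offsets $w_j$, with $|w_j|\le h\le\frac12$, such that $\frac1q\sum_j\operatorname{dist}^2(y,a(u+w_j))\ge\rho_1^2$ for all $y$ and all $|u|\le\frac12$;*
3. *$\rho_1>\rho_0+2$.*

*Put $\gamma=\big((\rho_1-1)^2-(\rho_0+1)^2\big)/D^2$. Then every $\gamma D^2/8$-faithful level has size at least $c\gamma\,\big(c\gamma/(Adh)\big)^{\beta/2}$.*

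*Proof.* Shift and rescale the level so that $g^*/D^2\le G^*\le g^*/D^2+\gamma/4$. Since $D\ge1$, this does not increase its size $s$. Evaluating at the vertices of $\Delta_N$ shows that all $G_i\ge0$. Put $\tau=(\rho_0+1)^2/D^2$.

For $y\in\Omega$, let $b_i=\tau$ if $\operatorname{dist}(y,a_i)\le\rho_0+1$, and $b_i=1$ otherwise. Then $G^*(x)\le\sum_ix_ib_i+\gamma/4$ for all $x$. Consequently some $\iota(y)\in Z$ satisfies

$$
G_i(\iota(y))<b_i+\gamma/2\qquad\text{for all }i.
$$

Otherwise, separating $(b_i+\gamma/2)_i$ from the open convex set $\{v:\exists z\ \forall i\ \ v_i>G_i(z)\}$ would give an $x$ with $G^*(x)\ge\sum_ix_ib_i+\gamma/2$.

Choose $\iota(y)$ to depend only on the vector $b$. Then $Z_0=\operatorname{conv}\iota(\Omega)$ is a polytope. Apply Lemma A.1 with $M=2$ and $\theta=\gamma/32$.

Put $\phi(U,u)=\iota(y(u+U))$, using a fixed value in $Z_0$ when $u+U$ misses the unit ball. Let $i(u)$ index a dictionary point within distance $1$ of $a(u)$. By hypothesis 1 and convexity,

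$$
G_{i(u)}(\Phi(u))\le\tau+\gamma/2\qquad(|u|\le1).
$$

Suppose that $s$ is below the stated bound. Lemma 2(a) and Markov's inequality give one $u$ with $|u|\le\frac12$ such that, for every $j$,

$$
\Phi(u+w_j)-\Phi(u)=\theta(p_j-p_j')+E_j,\qquad p_j,p_j'\in Z_0,\qquad|E_j|\le\theta/(4s).
$$

Define the following points of $Z_0$:

$$
z=\frac{\Phi(u)+\theta\sum_lp_l}{1+q\theta},\qquad z_j=\frac{\Phi(u+w_j)+\theta p'_j+\theta\sum_{l\ne j}p_l}{1+q\theta}.
$$

Then $|z_j-z|\le|E_j|$. With $i_j=i(u+w_j)$, convexity gives $G_{i_j}(z_j)\le\tau+\gamma/2+6\theta$. Lemma A.1 then gives $G_{i_j}(Sz)\le\tau+3\gamma/4$.

So the uniform weights $x$ on $i_1,\dots,i_q$ satisfy $G^*(x)\le\tau+3\gamma/4$. But hypothesis 2 gives $g^*(x)\ge(\rho_1-1)^2$, and hence $G^*(x)\ge\tau+\gamma$. This is a contradiction. ∎

### B.5 Proof of Theorem 4

We give three configurations for Proposition 1. In each, $t$ is large.

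**Large matrices.** Let $n\ge256$ and $k=\lfloor n/256\rfloor$. Use $a(X)$ from Section 3.2 and the $(2p,k)$-spread subspace $U\subseteq\mathbb R^{p\times p}$ of Lemma A.2. Put $y(X+U)=a(X-XP_H)$. By (3.1), we may take $\rho_0^2=2kt^2\le nt^2/128$.

Use the offsets $0$ and $hI/\sqrt p$, with $h=e^{-t/8}$. For $t\ge C\log n$, (3.1) shows that the two points have squared distance at least $pt^2/2$. So we may take $\rho_1^2=pt^2/8\ge nt^2/24$. Thus $\gamma\ge c$, and the size is at least $c\,(ce^{t/8}/n^3)^{k/2}\ge e^{c'nt}$.

**The space $SL_3(\mathbb R)/SO(3)$.** Let $U$ be a uniform line in $\mathbb R^2$, which is $(1,1)$-spread. Let $v(u)$ be the unit vector along $(1,u)$, and let $H\subset\mathbb R^3$ be the plane spanned by $\{1\}\times(u+U)$. Put

$$
a(u)=\exp\big(t(vv^\top-\tfrac13I)\big),\qquad y(u+U)=\exp\big(\tfrac t2(P_H-\tfrac23I)\big).
$$

These matrices commute and lie in $\Omega_{3,t}$. Their distance is $\rho_0=t/\sqrt2$.

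Use the offsets $0$, $(h,0)$ and $(0,h)$, with $h=e^{-t/50}$. Let $\det Y=1$. The log-eigenvalues of $Y^{-1}a(u)$ sum to zero, and the largest is at least $2t/3+\log(v^\top Y^{-1}v)$. Hence

$$
\operatorname{dist}(Y,a(u))\ge\sqrt{3/2}\,\big(2t/3+\log(v^\top Y^{-1}v)\big).
$$

Hadamard's inequality gives $\prod_jv_j^\top Y^{-1}v_j\ge\det[v_1,v_2,v_3]^2\ge h^4/8$. The mean of the three distances is therefore at least $\sqrt{2/3}\,(t+2\log h-\frac12\log8)\ge0.75\,t$. So $\rho_1=0.75\,t$ is admissible.

**The space $Sp_4(\mathbb R)/U(2)$.** This is the Siegel space of symmetric $2\times2$ matrices $X+\mathrm iY$ with $Y\succ0$. Real translations and orthogonal conjugations are isometries. The diagonal matrices form a totally geodesic $\mathbb H^2\times\mathbb H^2$.

For real symmetric $X$, put $a(X)=e^tX+\mathrm iI$. Let $U=\mathbb R\,vv^\top$, where $v=w/|w|$ and $w$ is uniform in the unit disc. A symmetric $\xi$ of norm $1$ has an eigenvalue of modulus at least $2^{-1/2}$, and $|P_U\xi|\ge|w^\top\xi w|$. Integrating first along that eigenvector gives $\Pr[|P_U\xi|\le\tau]\le\sqrt{5\tau}$. So $U$ is $(5,\frac12)$-spread. Put

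$$
y(X+U)=e^t\big(X-(v^\top Xv)vv^\top\big)+\mathrm i\big(I+(e^t-1)vv^\top\big).
$$

An isometry takes $a(X)$ and $y(X+U)$ to $\operatorname{diag}(e^tv^\top Xv+\mathrm i,\ \mathrm i)$ and $\operatorname{diag}(\mathrm ie^t,\ \mathrm i)$. So $\rho_0=t+1$ is admissible.

Use the offsets $0$ and $hI/\sqrt2$, with $h=e^{-t/10}$. Half the distance between the two points is

$$
\rho_1=\sqrt2\operatorname{arcsinh}\big(e^th/\sqrt8\big)\ge1.2\,t .
$$

All the points lie within distance $5t$ of $\mathrm iI$.

**Part (a).** Every simple real Lie algebra of real rank at least two contains $\mathfrak{sl}_3(\mathbb R)$ or $\mathfrak{sp}_4(\mathbb R)$ (Bekka et al., 2008, Section 1.6). By the Karpelevich–Mostow theorem (Mostow, 1955), the corresponding subgroup has a totally geodesic orbit. This orbit is a rescaled copy of one of the last two spaces.

By homogeneity, we may center its configuration at the center of $\Omega$. Projection onto the orbit is $1$-Lipschitz, so hypothesis 2 holds for all $y\in\mathcal N$. Take $t$ to be a small multiple of $r$. Then $\gamma\ge c$ and $h\le e^{-cr}$, and Proposition 1 gives the bound.

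**Part (b).** For $n\ge256$, the lower bound comes from the first configuration. For $3\le n<256$, embed the second configuration as a diagonal block.

For the upper bound we may assume $\delta=e^{-t}$. Apply Lemmas 3 and 4(c) with $\Lambda=2D$. A net in the matrix entries gives $\log N_0\le Cn^2t$. Both the dimension and the condition number are then at most $e^{Cnt}$. ∎
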